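\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\title{Dilute Phase of Large $N$ Harish-Chandra-Itzykson-Zuber Integrals for Several Commuting Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the unitary Harish-Chandra-Itzykson-Zuber integral in which each matrix is replaced by a family of commuting Hermitian matrices. When the two families have the same limiting joint spectrum, compactly supported and of dimension larger than two, we prove that the large $N$ free energy exists at all sufficiently strong couplings. We compute its dilute expansion to first order in the inverse coupling, where the Menger curvature of the spectrum appears. For identical, well spaced spectra, the joint moments converge in this regime, and the random unitary condenses near the diagonal matrices in operator norm. There is no such condensation at weak coupling, nor at any coupling for planar spectra with a Lipschitz density.
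\end{abstract}

\maketitle

Much of what is known about interacting random matrices beyond perturbation theory rests on the Harish-Chandra-Itzykson-Zuber (HCIZ) integral \cite{HC,IZ}, which integrates out the relative eigenbasis of two matrices. The next case is that of two \emph{families}. Let $A=(A_1,\dots,A_d)$ be commuting $N\times N$ Hermitian matrices, with joint eigenvalues $a_1,\dots,a_N\in\R^d$, and let $B$ be a second such family. Taking both diagonal, we set
\begin{equation}\label{def}
{\cal I}_t(A,B)=\int_{U(N)}\dd U\,e^{Nt\sum_k\Tr A_kUB_kU^\dagger}
=\int_{U(N)}\dd U\,e^{Nt\sum_{i,j}a_i\cdot b_j\,|U_{ij}|^2},
\end{equation}
where $\dd U$ is the Haar probability measure and $t>0$ is the coupling. Such integrals govern the large deviations of Gaussian band matrices \cite{Gband} and the overlaps of multi-matrix coherent states \cite{BW}. For $A=B$, Eq.~\eqref{def} is a quenched reduction of the principal chiral model \cite{HN}, with the $a_i$ as momenta.

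For $d=1$, the limit $F=\lim N^{-2}\ln{\cal I}_t$ was found by Matytsin \cite{Mat} and established by Guionnet and Zeitouni \cite{GZ}; see \cite{MM} for its numerical evaluation. Bun, Bouchaud, Majumdar and Potters \cite{BBMP} derived it from the instantons of Dyson's Brownian motion, and expanded it in the \emph{dilute limit} $t\to\infty$. For two spectra with the same density $\varrho$, they obtained
\begin{equation}\label{bbmp}
F=t\int x^2\varrho-\frac12\ln t-\iint\varrho(x)\varrho(y)\ln|x-y|-\frac34-\frac{\pi^2}{6t}\int\varrho^3+\cdots,
\end{equation}
and attributed the leading term to the unitary that aligns the two eigenbases.

For $d\ge2$, neither a determinantal formula nor a closed eigenvalue dynamics is available. The limit is known to exist at weak coupling \cite{CGM}, and related integrals have been computed at low rank \cite{lowrank}. Low temperature expansions exist for certain other multi-matrix models \cite{GMS}. To our knowledge, even the existence of the limit of Eq.~\eqref{def} at strong coupling has remained open for continuous spectra. There are two obstacles. A rotation mixing eigenvectors $i$ and $j$ has stiffness $|a_i-a_j|^2$, so soft modes are present however large $t$ is. The integrand can also have local maxima at permutation matrices other than the identity.

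In this Letter we overcome both obstacles for equal spectra of dimension larger than two. A sequence of families is called bounded if all its eigenvalues lie in a fixed ball. Let $c(x,y,z)$ be the inverse radius of the circle through $x,y,z$, and let $c^2(\mu)=\iiint c^2\,\dd\mu^{\otimes3}$ be the Menger curvature of a measure $\mu$.

\begin{theorem}\label{t1}
Let $\mu$ be a compactly supported probability measure on $\R^d$ that gives mass at most $Kr^s$ to every ball of radius $r$, for some $s>2$. There is $t_0=t_0(d,K,s)$ such that the following holds for all $t\ge t_0$. If $A,B$ are bounded sequences of commuting families whose joint spectral distributions both converge to $\mu$, then $N^{-2}\ln{\cal I}_t(A,B)$ converges to a limit $F_\mu(t)$, which depends only on $\mu$ and $t$. Moreover,
\begin{equation}\label{main}
F_\mu(t)=t\int|x|^2\dd\mu-\frac12\ln t-\iint\ln|x-y|\,\dd\mu(x)\dd\mu(y)-\frac34+\frac{c^2(\mu)}{24\,t}+O(t^{-3/2}).
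\end{equation}
\end{theorem}

The hypothesis holds for every bounded, compactly supported density in $d\ge3$. If $L$ is a symmetric positive definite $d\times d$ matrix, then ${\cal I}_t(A,LA)={\cal I}_t(L^{1/2}A,L^{1/2}A)$. The theorem therefore also covers spectra related by such a map, for example any two centered, uniformly filled ellipsoids in $d\ge3$.

The second result describes the Gibbs measure, that is, the normalized integrand of Eq.~\eqref{def}. We call a bounded sequence \emph{well spaced}, with constant $\Lambda$, if for some $\gamma>0$ and all large $N$
\begin{equation}\label{ws}
\max_i\frac1N\sum_{j\ne i}\frac1{|a_i-a_j|^2}\le\Lambda,\qquad r_N:=\min_{i\ne j}|a_i-a_j|\ge N^{\gamma-1/2}.
\end{equation}
A quantity is \emph{negligible} if, at fixed $t$, it is $O(N^{-p})$ for every $p$.

\begin{theorem}\label{t2}
There is $C=C(d)$ such that, if $A=B$ is well spaced and $t\ge C\Lambda$, the Gibbs measure has the following properties.

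(a) Outside an event of negligible probability, $U$ is within $C\sqrt{\Lambda/t}$ of a diagonal unitary in operator norm, and $\min_i|U_{ii}|^2\ge1-C\Lambda/t$.

(b) If the spectral distribution of $A$ converges, the normalized trace of every noncommutative polynomial in the $A_k$ and the $UA_kU^\dagger$ converges in probability to a constant.
\end{theorem}

The alignment of eigenbases in the dilute limit thus holds vector by vector, although the level spacing vanishes. It marks a separate phase, which is absent in the plane.

\begin{proposition}\label{p3}
Let $A=B$ be a bounded sequence. If $t\sum_k\|A_k\|^2\le1/16$, then $\max_i\E|U_{ii}|^2=O(1/N)$. If $d=2$ and the spectral distribution converges to a measure whose density is Lipschitz on $\R^2$, then $N^{-1}\sum_i\E|U_{ii}|^2\to0$ for every $t$.
\end{proposition}

The idea is to replace Dyson's motion of the eigenvalues by a motion of $X=UAU^\dagger$ along its orbit. Two copies of this motion approach each other when the force acting on them is a Lipschitz function of $X$ plus a sum of commutators of $X$ with small matrices. Above dimension two, Gaussian noise has this form. We first use this fact in an auxiliary Bayesian problem, which yields Theorem~\ref{t2}(a) and rules out the spurious maxima. We then show that the force $A-X$ in the original problem has the same form. This gives uniqueness of the large $N$ limit, and Eq.~\eqref{main} follows.

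It suffices to prove Theorem~\ref{t1} for one well spaced sequence $A=B$. Indeed, two bounded spectra with the same limit can be matched with mean square distance $o(1)$, and this changes $N^{-2}\ln{\cal I}_t$ by $o(1)$. To build such a sequence, tile space by dyadic cubes of side $\ell\asymp N^{-1/s}$, each of mass at most $1/N$. List those of positive mass so that every larger dyadic cube is a consecutive run. Put a point at the center of a cube whenever the integer part of $N$ times the cumulated mass increases. This gives $N$ points at mutual distance at least $\ell$. Every dyadic cube $Q$ of side at least $\ell$ holds $N\mu(Q)$ points, up to an error of one. Hence the spectral distribution tends to $\mu$, a ball of radius $r\ge\ell$ holds $O(Nr^s)$ points, and Eq.~\eqref{ws} holds with $\Lambda=\Lambda(d,K,s)$.

From now on $A$ is well spaced, $\sigma=t^{-1/2}$, and $\eps=\sigma\sqrt\Lambda$ is smaller than a constant depending on $d$. Constants $C$ depend only on $d$. Constants $C_*$ may also depend on $t$, $\Lambda$ and the radius of the spectrum. For $d$-tuples of matrices we write $\langle F,G\rangle=N^{-1}{\rm Re}\sum_k\Tr F_k^\dagger G_k$, with norm $|F|$, and $|F|_2=(\E|F|^2)^{1/2}$. Operator norms are written $\|\cdot\|$. The letter $W$ denotes a GUE tuple, of density $\propto e^{-N^2|W|^2/2}$.

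The orbit $\M=\{UAU^\dagger\}$ is a submanifold of the Hermitian tuples, of dimension $n=N^2-N$. For a Hermitian tuple $Y$, let $\pi_Y$ be the probability measure on $\M$ with density $\propto e^{N^2t\langle Y,X\rangle}$. The Gibbs law of $UAU^\dagger$ is $\pi_A$. Since $U$ and $U^\dagger$ have the same law, $A$ and $X$ can be exchanged in any unitarily invariant observable.

Write $X=\sum_ia_iP_i(X)$, with rank one projections $P_i(X)$, and $\phi(X)=\sum_i\phi(a_i)P_i(X)$. Let $\Pi_X$ be the projection on the tangent space at $X$, extended complex linearly, and let $\Pi_X^\perp=1-\Pi_X$. In an eigenbasis of $X$, the map $\Pi_X$ kills the diagonal and projects the entry $F_{ij}\in\mathbb C^d$ on the direction $a_j-a_i$. Finally, let $\K_X(\lambda)$ be the compact convex set of tuples
\begin{equation}\label{hodge}
F_k=[\Xi,X_k]+\sum_l[\Gamma_{kl},X_l],
\end{equation}
where $\Xi$ and $\Gamma_{kl}=-\Gamma_{lk}$ are anti-Hermitian matrices of norm at most $\lambda$. The first term in Eq.~\eqref{hodge} is $\Pi_XF$ and the second is $\Pi_X^\perp F$.

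\begin{lemma}\label{geo}
Let $X,X'\in\M$, $D=X-X'$ and $F\in\K_X(\lambda)$, and let $\phi$ be $\rho$-Lipschitz. Then
\begin{gather}
|\phi(X)-\phi(X')|\le\rho|D|,\qquad \E|(\Pi_X-\Pi_{X'})W|^2\le C\Lambda|D|^2,\label{g1}\\
|(\Pi_X-\Pi_{X'})(\phi(X)+F)|\le C(\rho+\lambda)|D|,\qquad |\langle D,\Pi_X^\perp F\rangle|\le C\lambda|D|^2.\label{g2}
\end{gather}
If $X=VAV^\dagger$ and $X'=V'AV'^\dagger$, with unitaries $V,V'$ within $\eta$ of the identity, and $R=V'^\dagger V$, then
\begin{equation}\label{g3}
|\phi(X)-\phi(X')-[R,\phi(A)]|\le2\eta\rho|D|,\qquad|\Pi_A^\perp D|\le2\eta|D|,\qquad\|\Pi_X-\Pi_A\|\le4\eta.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $o_{ik}=\Tr P_i(X)P_k(X')$ is doubly stochastic, and $|\phi(X)-\phi(X')|^2=N^{-1}\sum o_{ik}|\phi(a_i)-\phi(a_k)|^2$. This gives the first bound. Let $\mathsf P(p)$ be the projection on $p\in\R^d$, with $\mathsf P(0)=0$. In the same way,
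\[
\E|(\Pi_X-\Pi_{X'})W|^2=N^{-2}\|\Pi_X-\Pi_{X'}\|_{\rm HS}^2=N^{-2}\sum_{i,j,k,l}o_{ik}o_{jl}\|\mathsf P(p)-\mathsf P(q)\|_{\rm HS}^2,
\]
with $p=a_i-a_j$ and $q=a_k-a_l$. The last factor is at most $C(|a_i-a_k|^2+|a_j-a_l|^2)(1_{p\ne0}|p|^{-2}+1_{q\ne0}|q|^{-2})$. Summing with Eq.~\eqref{ws} proves Eq.~\eqref{g1}.

Replacing $X$ by $X'$ in $\phi(X)$ and in Eq.~\eqref{hodge} changes each term by at most $C(\rho+\lambda)|D|$, and makes it tangent or normal at $X'$. This gives the first part of Eq.~\eqref{g2}. Since $X$ and $X-D$ are both commuting families, $[X_k,D_l]-[X_l,D_k]=[D_k,D_l]$. Therefore
\[
\langle D,\Pi_X^\perp F\rangle=-\frac1{2N}\sum_{k,l}\Tr\Gamma_{kl}[D_k,D_l],
\]
which gives the second part. (This cancellation is a matrix analogue of Wente's \cite{Wente}.)

For Eq.~\eqref{g3}, use $\phi(X)-\phi(X')=V'[R,\phi(A)]V^\dagger$, $\Pi_A^\perp[R,A]=0$ and $\Pi_XF=V\,\Pi_A(V^\dagger FV)\,V^\dagger$.
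\end{proof}

Gaussian noise fits Eq.~\eqref{hodge}. In an eigenbasis of a fixed $X$, and with $p=a_j-a_i$, the off-diagonal part of $W$ has the potentials
\[
\Xi_{ij}=\kappa_{ij}:=\frac{p\cdot W_{ij}}{|p|^2},\qquad(\Gamma_{kl})_{ij}=\frac{p_l(W_k)_{ij}-p_k(W_l)_{ij}}{|p|^2}.
\]
A Hermitian matrix with independent centered Gaussian entries of variances $v_{ij}$ has mean norm at most $C\max_i(\sum_jv_{ij})^{1/2}+C(\max v_{ij}\ln N)^{1/2}$ \cite{BvH}. Here $\sum_jv_{ij}\le\Lambda$ and $v_{ij}\le N^{-2\gamma}$. By Gaussian concentration, the excess of each of these norms over $C_0\sqrt\Lambda$ has negligible moments, for some $C_0=C_0(d)$. Thus, outside an event of negligible probability,
\begin{equation}\label{gauss}
W^{\rm off}\in\K_X(C_0\sqrt\Lambda),\qquad\max_i|W_{ii}|\le\sqrt\Lambda\,r_N.
\end{equation}

The second fundamental form of $\M$ at $v=[\kappa,X]$ is $\II(v,v)=\Pi_X^\perp[\kappa,[\kappa,X]]$, where
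\begin{equation}\label{second}
[\kappa,[\kappa,X]]_{ij}=\sum_l\kappa_{il}\kappa_{lj}(a_i+a_j-2a_l).
\end{equation}
Averaging over $W$ shows that the trace of $\II$ is $-2N^2h(X)$, with
\[
h(a_i)=\frac1N\sum_{j\ne i}\frac{a_i-a_j}{|a_i-a_j|^2}.
\]
For $d=1$, this is Dyson's Coulomb force. Eq.~\eqref{ws} and the identity $\big|p/|p|^2-q/|q|^2\big|=|p-q|/(|p||q|)$ show that $|h|\le\sqrt\Lambda$ and that $h$ is $3\Lambda$-Lipschitz. The diffusion on $\M$ with generator ${\cal L}=\sigma^2N^{-2}\Delta+\nabla\langle Y,\cdot\rangle\cdot\nabla$ is reversible for $\pi_Y$. In It\^o form it reads
\begin{equation}\label{sde}
\dd X=b_Y(X)\,\dd\tau+\sqrt2\,\sigma\,\Pi_X\dd W_\tau,\qquad b_Y(X)=\Pi_XY-2\sigma^2h(X),
\end{equation}
where $W_\tau$ is a Brownian motion with $W_1$ distributed as $W$. For two solutions with the same noise, Eq.~\eqref{g1} shows that the noise and $h$ contribute at most $C\eps^2\E|D|^2$ to $\frac{\dd}{\dd\tau}\E|D|^2$.

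We now turn to the Bayesian problem. Call $(X,Y)$ a \emph{planted pair} if $X$ is uniform on $\M$ and $Y=X+\sigma W$, with $W$ independent of $X$. The law of $X$ given $Y$ is then $\pi_Y$. The use of Bayesian reconstruction to prove long range order goes back to \cite{sync}. The next lemma is a Nishimori-type identity, of the kind used in \cite{Patil}, and we claim no novelty for it.

\begin{lemma}\label{couple}
There is a triple $(X_0,X_1,Y)$ such that $(X_0,Y)$ and $(X_1,Y)$ are planted pairs, and the law of $X_1$ given $X_0$ is $\pi_{X_0}$. In particular $\E|X-A|^2\le4d\sigma^2$ under $\pi_A$, for all $N$ and $\sigma$.
\end{lemma}

\begin{proof}
Draw $(X_0,X_2)\in\M^2$ with density $\propto e^{N^2t\langle X_0,X_2\rangle}$. Set $Y=X_0+\sigma W$ and $H=Y+X_2$. The cross term $\langle X_0,X_2\rangle$ cancels in the density of $(X_0,X_2,H)$, and $|X_0|$ and $|X_2|$ are constant. Given $H$, the points $X_0,X_2$ are therefore independent samples of $\pi_H$. Let $X_1$ be a third one. By exchangeability, $(X_0,X_1)$ has the law of $(X_0,X_2)$, and $(X_1,H-X_2)$ has the law of $(X_0,H-X_2)$.
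\end{proof}

The posterior satisfies an inequality of Maurey--Pisier type, which we prove by a semigroup argument in the spirit of \cite{IHV}.

\begin{lemma}\label{pisier}
Let $\Phi$ be a smooth $N\times N$ matrix valued function on $\M$, and let $\psi$ be a convex function on matrices, both with Lipschitz constants at most $N^C$. For a planted pair and an independent GUE tuple $W'$,
\[
\E\,\psi\big(\Phi(X)-\E[\Phi(X)|Y]\big)\le\E\,\psi\big(3\sigma\,\dd\Phi_X(\Pi_XW')\big),
\]
up to a negligible error that is uniform in $\Phi$ and $\psi$.
\end{lemma}

\begin{proof}
Call $X$ good if $(Y-X)/\sigma$ satisfies Eq.~\eqref{gauss}. This fails with negligible probability. For any $X'\in\M$ we have $N^{-1}\sum_i|D_{ii}|\le|D|^2/r_N$ in an eigenbasis of $X$, since $D_{ii}=\sum_ko_{ik}(a_i-a_k)$. With Eq.~\eqref{g2}, a good $X$ thus satisfies
\begin{equation}\label{good}
|\langle D,\Pi_X^\perp(Y-X)\rangle|\le C\eps|D|^2\quad\text{for all }X'\in\M.
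\end{equation}
Now $\Pi_XY=Y-X-\Pi_X^\perp(Y-X)$, so $\langle D,\Pi_XY-\Pi_{X'}Y\rangle\le-(1-C\eps)|D|^2$ when both points are good. Run Eq.~\eqref{sde} from two independent samples of $\pi_Y$, with the same noise. By stationarity, $\frac{\dd}{\dd\tau}\E|D|^2\le-\E|D|^2$ up to a negligible term. Let ${\cal P}_s=e^{s\cal L}$ and $T=\ln^2N$. It follows that ${\cal P}_T\Phi(X)-\E[\Phi(X)|Y]$ is negligible in $L^2$. It remains to treat $\Phi-{\cal P}_T\Phi=-\int_0^T{\cal LP}_s\Phi\,\dd s$.

The Bakry--\'Emery tensor of $\cal L$ is ${\cal R}=\sigma^2N^{-2}{\rm Ric}-\langle Y,\II\rangle$. By the Gauss equation,
\[
{\rm Ric}(v,v)=2N^2\langle v,\partial_vh(X)\rangle-\|\II(v,\cdot)\|_{\rm HS}^2.
\]
Since $\|\II(v,\cdot)\|_{\rm HS}\le\|\partial_v\Pi_X\|_{\rm HS}$, Eq.~\eqref{g1} bounds both terms by $CN^2\Lambda|v|^2$. We also have $\langle X,\II(v,v)\rangle=-|v|^2$, because $\M$ lies in a sphere. Letting $X'\to X$ in Eq.~\eqref{good}, we find ${\cal R}\ge1/2$ at good points. Everywhere, $\|{\cal R}\|\le C_*N(1+|Y|)$. Let $\tilde{\cal R}$ equal $\cal R$ at good points and the identity elsewhere.

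We use Bismut's formula in the following form \cite{Thal}. Let $v_\tau$ be an adapted tangent vector along the solution of Eq.~\eqref{sde}, with covariant derivative $-{\cal R}v_\tau-k_\tau$, where $k$ is bounded, and with $v_s=0$. Then, for smooth $g$,
\[
\langle\nabla{\cal P}_sg(X_0),v_0\rangle=\frac{N^2}{\sqrt2\sigma}\,\E\Big[g(X_s)\int_0^s\langle k_\tau,\dd W_\tau\rangle\,\Big|\,X_0,Y\Big].
\]
Let $Q_\tau$ have covariant derivative $-\tilde{\cal R}Q_\tau$, with $Q_0=1$, so that $\|Q_\tau\|\le e^{-\tau/2}$. Take $v_\tau=\chi_\tau Q_\tau v_0$ with $\chi_\tau=(e^s-e^\tau)/(e^s-1)$. Then $k_\tau=K_\tau v_0$, where $K_\tau=-\dot\chi_\tau Q_\tau+\chi_\tau(\tilde{\cal R}-{\cal R})Q_\tau$. Reversibility gives $-\int g\,{\cal LP}_s\Phi\,\dd\pi_Y=\sigma^2N^{-2}\int\dd\Phi(\nabla{\cal P}_sg)\,\dd\pi_Y$. Hence, for the stationary process,
\[
-{\cal LP}_s\Phi(X_s)=\frac\sigma{\sqrt2}\,\E\big[\dd\Phi_{X_0}(\xi_s)\,\big|\,X_s,Y\big],\qquad\xi_s=\int_0^sK_\tau^*\,\Pi_{X_\tau}\dd W_\tau.
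\]
The part of $\xi_s$ containing $\tilde{\cal R}-{\cal R}$ is negligible in $L^2$, uniformly for $s\le T$. The integrand of the other part has norm at most $|\dot\chi_\tau|e^{-\tau/2}$, whose square integrates to $q_s^2=1/(e^s-1)$. Completing its quadratic variation with an independent Brownian motion exhibits this part as a conditional expectation of $q_s\Pi_{X_0}W'$. Since $\int_0^\infty q_s\,\dd s=\pi<3\sqrt2$, Jensen's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(a)]
Apply Lemma~\ref{pisier} to $\Phi(X)=\sum_i\pm P_i(X)$, with any choice of signs. Here $\dd\Phi_X(\Pi_XW')=[\kappa,\Phi(X)]$ has norm at most $2\|\kappa\|$. With $\psi=(\|\cdot\|-6C_0\eps)_+$, the right side of the inequality is negligible. For the triple of Lemma~\ref{couple}, $\E(\|\Phi(X_1)-\Phi(X_0)\|-12C_0\eps)_+$ is therefore negligible. Since $\Phi^2=1$, averaging $\Phi(X_1)\Phi(X_0)$ over the signs gives
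\[
\Big\|\sum_iP_i(X_1)P_i(X_0)-1\Big\|\le13C_0\eps
\]
outside an event of negligible probability. Rotate $X_0$ to $A$, so that $X_1$ has the law of $UAU^\dagger$. Let $V$ be $U$ with the phases of its columns chosen so that $V_{ii}>0$. The sum above is $V\,{\rm diag}(V_{ii})$, whose polar factor is $V$. Hence $\|V-1\|\le26C_0\eps$, and $V_{ii}\ge1-\|V-1\|^2/2$.
\end{proof}

We keep the notation $V=V(X)$, and call $X$ \emph{aligned} if $\|V-1\|\le26C_0\eps$. The central step is to show that $A-X$ has the same structure as Gaussian noise.

\begin{lemma}\label{white}
There are constants $\rho\le1/10$ and $C_1$, depending only on $d$, with the following property for small $\eps$. Under $\pi_A$, there are deterministic $\rho$-Lipschitz maps $f_N:\R^d\to\R^d$ such that
\[
X-A\in f_N(A)+\K_A(C_1\eps),\qquad A-X\in f_N(X)+\K_X(C_1\eps),
\]
up to errors that tend to zero in the norm $|\cdot|_2$.
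\end{lemma}

\begin{proof}
Put $\lambda=C_1\eps$, and take $\eps$ so small that $\lambda\le\sqrt\eps\le\rho^2$. The constants $C$ in this proof do not depend on $\rho$ or $C_1$. Decompose
\begin{equation}\label{dec}
A-X=\phi(X)+F+G,
\end{equation}
with $\phi$ a random $\rho$-Lipschitz map, $F\in\K_X(\lambda)$, and $|G|$ as small as possible. Let $\delta=|G|_2$. We shall prove that $\delta\le\delta/2+o(1)$. Invariance under diagonal unitaries and under $U\to U^\dagger$ shows that
\begin{equation}\label{mean}
\E X-A=\E\,V^\dagger AV-A=f(A)
\end{equation}
for some function $f$ on the spectrum. We treat the fluctuation $X-\E X$ and the mean $f$ separately, by one comparison of two copies of Eq.~\eqref{sde}.

Let $g$ be a unitary with $\|g-1\|\le\sqrt\eps$, and set $A'=gAg^\dagger$ and $\alpha=|A-A'|$. Let $X'$ be a stationary solution with field $A'$ and noise $W_\tau$. Call it aligned if $g^\dagger X'g$ is aligned; then $X'=V'AV'^\dagger$ with $\|V'-g\|\le C\eps$. Let $X$ be a solution with field $A$ and noise $W_\tau+\int_0^\tau u$, where $u$ is adapted. With $Z=(X-A)-(X'-A')$, we have $b_A(X)-b_{A'}(X')=-Z+S$, where
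\begin{equation}\label{rem}
S=\Pi_{X'}^\perp Z+(\Pi_X-\Pi_{X'})(A-X)-2\sigma^2\big(h(X)-h(X')\big).
\end{equation}
Suppose both points are aligned. By Eqs.~\eqref{g1} and \eqref{g3}, the first and last terms have norm at most $C\sqrt\eps(|Z|+\alpha)$, and $\|\Pi_X-\Pi_{X'}\|\le C\sqrt\eps$. Eqs.~\eqref{g2} and \eqref{dec} then give $|S|\le C\rho(|Z|+\alpha)+C\sqrt\eps|G|$. The small factor in front of $G$ is what alignment provides. For small $\rho$, It\^o's formula yields
\begin{equation}\label{ito}
\frac{\dd}{\dd\tau}\E|Z|^2\le-\E|Z|^2+C\rho^2\alpha^2+C\eps\,\E|G|^2+C\sigma^2\E|u|^2+C_*\,\mathbb P(X\text{ or }X'\text{ is not aligned}).
\end{equation}

We start with the fluctuation, taking $g=1$ and following the Girsanov argument of \cite{DGW}. Run a stationary solution $X$ up to time $T=\ln N$, and condition on $X_T\in\cal E$. Under the conditioned law its noise is $W_\tau+\int_0^\tau u$, with $W_\tau$ Brownian and $\frac{N^2}2\E\int_0^T|u|^2\le-\ln\pi_A({\cal E})$. Drive $X'$ by $W_\tau$, starting from an independent sample of $\pi_A$. Integrating Eq.~\eqref{ito} bounds the quadratic Wasserstein distance:
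\begin{equation}\label{T2}
{\cal W}_2^2\big(\pi_A(\cdot|{\cal E}),\pi_A\big)\le\frac{C\sigma^2}{N^2}\ln\frac1{\pi_A({\cal E})}+\E[w|{\cal E}],\qquad\E w\le C\eps\delta^2+o(1).
\end{equation}
Here $w\ge0$ does not depend on $\cal E$. Up to a constant $o(1)$, it is the conditional expectation, given $X_T$, of $\int_0^Te^{\tau-T}(C\eps|G_\tau|^2+C_*1_{X_\tau\text{ not aligned}})\dd\tau$ under the unconditioned law.

Let $\hat X=X-\E X$, and let $y$ be $\hat X$ minus its nearest point in $\K_A(\lambda)$. Let $\Psi$ be the support function of $\K_A(C_0\sqrt\Lambda)$. It is $C_*$-Lipschitz, and
\begin{equation}\label{proj}
\langle y,\hat X\rangle=|y|^2+(C_1/C_0)\,\sigma\Psi(y).
\end{equation}
We bound the mean of the left side by chaining. Fix $\zeta>0$ and a finitely valued function $\tilde y$ of $X$ with $|\tilde y-y|\le\zeta$. Round $|\tilde y|$ and $\Psi(\tilde y)$ up to positive multiples $r$ and $m$ of $\zeta$. The pair $(r,m)$ sorts the values of $\tilde y$ into classes $\cal T$, whose number is bounded in $N$. By Eq.~\eqref{gauss}, $\E\max_{z\in\cal T}\langle z,W\rangle\le m+o(1)$, and $NW$ is a standard Gaussian vector. The majorizing measure theorem \cite[Theorem 2.4.1]{Tal} therefore gives increasing partitions ${\cal A}_j$ of $\cal T$, with ${\cal A}_0=\{\cal T\}$ and at most $2^{2^j}$ cells, such that
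\[
\sum_{j\ge0}2^{j/2}\,{\rm diam}\,{\cal A}_j(z)\le CN\big(m+o(1)\big)\quad\text{for all }z\in\cal T.
\]
For $k\ge1$, let $j_k$ be the first index at which the cell of $\tilde y$ has diameter at most $2^{1-k}r$. Let $y_k$ be a fixed point of that cell, and ${\cal E}_k\subset\M$ its preimage under $\tilde y$. Set $y_0=0$. For each $k$ the sets ${\cal E}_k$ partition $\M$. On each of them $y_k-y_{k-1}$ is constant, of norm at most $2^{2-k}r$. Eq.~\eqref{T2} gives
\[
\E\langle\tilde y,\hat X\rangle\le\sum_{k\ge1}\E\Big[2^{2-k}r\Big(\frac{C\sigma}N\sqrt{-\ln\pi_A({\cal E}_k)}+\sqrt{\E[w|{\cal E}_k]}\Big)\Big].
\]
Counting cells shows that $\E[2^{-2^{j_k+1}}/\pi_A({\cal E}_k)]$ is at most the number of classes. The first square root is thus at most $C2^{j_k/2}$ plus a variable whose mean is bounded in $N$ and $k$. By the minimality of $j_k$, we have $\sum_k2^{-k}r\,2^{j_k/2}\le CN(m+o(1))$. Letting $\zeta\to0$ after $N\to\infty$, we obtain
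\[
\E\langle y,\hat X\rangle\le C\sigma\,\E\Psi(y)+C|y|_2\sqrt{\E w}+o(1).
\]
We now fix $C_1$ so that $C_1/C_0$ exceeds the first constant. Eq.~\eqref{proj} then gives
\begin{equation}\label{fluct}
|y|_2\le C\sqrt\eps\,\delta+o(1).
\end{equation}

For the mean, take a general $g$, $u=0$, and both solutions stationary. At time $\ln N$, Eq.~\eqref{ito} gives
\begin{equation}\label{Zb}
|Z|_2\le C\rho\alpha+C\sqrt\eps\,\delta+o(1).
\end{equation}
Stationary drifts have mean zero, so $\E S=\E Z=f(A)-f(A')=:e$. We claim that, for aligned points,
\begin{equation}\label{freeze}
\big|(\Pi_X-\Pi_{X'})(A-X)-(\Pi_A-\Pi_{A'})(V^\dagger AV-A)\big|\le C\big(\rho|Z|+\sqrt\eps\,\alpha+\eps|G|\big).
\end{equation}
To see this, insert Eq.~\eqref{dec} and its conjugate $V^\dagger AV-A=\phi(A)+V^\dagger FV+V^\dagger GV$. The two terms in $F$ are at most $C\lambda(|Z|+\alpha)$, by Eq.~\eqref{g2}. The two terms in $G$ differ by at most $C\eps|G|$, because $\|\Pi_X-\Pi_A\|$, $\|\Pi_{X'}-\Pi_{A'}\|$ and $\|V-1\|$ are at most $C\eps$. The two terms in $\phi$ are $-\Pi_{X'}(\phi(X)-\phi(X'))$ and $-\Pi_{A'}(\phi(A)-\phi(A'))$. By Eq.~\eqref{g3}, up to $C\sqrt\eps\rho(|Z|+\alpha)$ they differ by at most
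\[
|[R-g^\dagger,\phi(A)]|\le\rho\,|[R-g^\dagger,A]|\le C\rho\big(|Z|+\sqrt\eps\,\alpha\big).
\]
This proves Eq.~\eqref{freeze}.

By Eq.~\eqref{mean}, the mean of $(\Pi_A-\Pi_{A'})(V^\dagger AV-A)$ is $-\Pi_{A'}e$. Averaging Eq.~\eqref{rem} and using Eqs.~\eqref{Zb} and \eqref{freeze}, we get, uniformly in $g$,
\[
|e|\le|(1+\Pi_{A'})e|\le C\rho^2\alpha+C\rho\sqrt\eps\,\delta+o(1).
\]
Let $\iota$ be an involution of $\{1,\dots,N\}$, and let $g$ rotate each coordinate plane $(i,\iota(i))$ by the angle $\sqrt\eps$. Then $|e|^2=\sin^2(\sqrt\eps)\,N^{-1}\sum_i|f(a_i)-f(a_{\iota(i)})|^2$, and likewise for $\alpha^2$. With $\rho'=C\rho^2$ and $v_{ij}=|f(a_i)-f(a_j)|^2-\rho'^2|a_i-a_j|^2$, we have thus shown that
\[
N^{-1}\sum_iv_{i\,\iota(i)}\le C\rho^2\delta^2+o(1)\quad\text{uniformly in }\iota.
\]
Choose $\iota$ greedily, by repeatedly pairing the two unpaired indices with the largest positive $v_{ij}$. Put $v_i=v_{i\,\iota(i)}\ge0$. Then $v_{ij}\le v_i+v_j$ for all $i,j$. With $\mathbf e_i$ the canonical basis of $\R^N$, the map $(\rho'a_i,\sqrt{v_i}\,\mathbf e_i)\mapsto f(a_i)$ is therefore $1$-Lipschitz. Extend it to $\R^d\times\R^N$ by Kirszbraun's theorem, and let $f_N(x)$ be its value at $(\rho'x,0)$. For small $\rho$ we have $\rho'\le\rho$, so $f_N$ is $\rho$-Lipschitz. Since $|f_N(a_i)-f(a_i)|^2\le v_i$,
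\begin{equation}\label{meanb}
|f(A)-f_N(A)|\le C\rho\delta+o(1).
\end{equation}

Exchanging $A$ and $X$ in the definition of $\delta$ gives $\delta\le|y|_2+|f(A)-f_N(A)|\le C\rho\delta+o(1)$. We fix $\rho$ with $C\rho\le1/2$, and conclude that $\delta\to0$. Eqs.~\eqref{fluct} and \eqref{meanb} now give the first assertion of the lemma. The second follows by symmetry.
\end{proof}

To compare different values of $N$, we pass to von Neumann algebras and contract a version of the Biane--Voiculescu distance \cite{BV}.

\begin{proof}[Proof of Theorem~\ref{t2}(b)]
We now have $\E w\to0$ in Eq.~\eqref{T2}. Conditioning on an event of probability bounded below thus moves $\pi_A$ by $o(1)$ in Wasserstein distance. Normalized traces of polynomials are $C_*$-Lipschitz, so they concentrate around their means. It remains to prove that the means converge.

Let $\mu$ be the limiting spectral distribution. Eq.~\eqref{ws} gives $\int|x-y|^{-2}\dd\mu(y)\le\Lambda$ on its support. It also shows that $h$ converges uniformly to $h(x)=\int(x-y)|x-y|^{-2}\dd\mu(y)$, since distances below $r$ contribute at most $\Lambda r$.

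For a stationary solution of Eq.~\eqref{sde} with field $A$, and $\tau\le1$, write
\begin{equation}\label{step}
X_\tau=X_0+\tau\,b_A(X_0)+\sqrt2\,\sigma\,\Pi_{X_0}W_\tau+e_\tau.
\end{equation}
We have $|X_s-X_0|_2\le C_*\sqrt s$. Lemma~\ref{white} and Eq.~\eqref{g2} give $|b_A(X_s)-b_A(X_0)|_2\le C_*\sqrt s+o(1)$. So $e_\tau$ is a drift term of size $C_*\tau^{3/2}+o(1)$ plus a martingale which, by Eq.~\eqref{g1}, has size at most $C_*\tau$.

Pass to a tracial ultraproduct of the algebras of bounded random matrices, with the traces $\E N^{-1}\Tr$. Let $a,x,x_\tau,\mathsf s$ be the limits of $A,X_0,X_\tau,W_\tau/\sqrt\tau$, the last after truncation. Let ${\cal N}=W^*(a,x)$, and write $E_{\cal B}$ for the conditional expectation on a subalgebra $\cal B$. The pairs $(a,x)$ and $(a,x_\tau)$ have the same law. By concentration and Voiculescu's asymptotic freeness theorem \cite{AGZ}, $\mathsf s$ is a semicircular family free from $\cal N$. Apply $E_{\cal N}$ to the limits of the potentials in Lemma~\ref{white}, and to the limit of $V$. This gives a $\rho$-Lipschitz map $f$ and elements $\Xi,\Gamma_{kl},T$ of $\cal N$ such that
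\begin{equation}\label{lim}
a_k=x_k+f_k(x)+[\Xi,x_k]+\sum_l[\Gamma_{kl},x_l],\qquad E_{W^*(a)}x=a+f(a),\qquad xT=Ta,
\end{equation}
where $\Gamma_{kl}=-\Gamma_{lk}$, and $\|\Xi\|$, $\|\Gamma_{kl}\|$, $\|T-1\|$ are at most $C\eps$. Eq.~\eqref{step} becomes
\[
x_\tau=x+\tau b+\sigma\sqrt{2\tau}\,\Pi_x\mathsf s+e,\qquad b=[\Xi,x]-2\sigma^2h(x),\qquad|e|\le C_*\tau,\quad|E_{\cal N}e|\le C_*\tau^{3/2}.
\]
Here $\Pi_x\mathsf s$ is the image of the kernel $\mathsf P(p-q)$ under the $L^2(\mu\otimes\mu)$ isometries $\phi\otimes\psi\mapsto\phi(x)\mathsf s_k\psi(x)$. It is the limit of its finite $N$ version because this kernel is bounded and almost everywhere continuous.

Now take a second ultrafilter, and mark its objects with a prime. A coupling is a tracial von Neumann algebra $\cal Q$ containing $\cal N$ and $\cal N'$, with $a=a'$. The free product amalgamated over $W^*(a)$ is one. Let $\omega$ be the infimum of $|D|$ over all couplings, where $D=x-x'$.

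In any coupling, $D=T'[T'^{-1}T,a]T^{-1}$ lies within $C\eps|D|$ of a commutator with $a$. The second identity in Eq.~\eqref{lim} then gives $\|f-f'\|_{L^2(\mu)}=|E_{W^*(a)}D|\le C\eps|D|$. The proofs of Eq.~\eqref{g1} and of the second part of Eq.~\eqref{g2} remain valid, with $o_{ik}/N$ replaced by the trace of the product of the two spectral measures. The first identity in Eq.~\eqref{lim} therefore yields
\[
\langle D,b-b'\rangle\le-(1-\rho-C\eps)|D|^2.
\]

Adjoin to $\cal Q$ a free semicircular family $\mathsf s$. Attach the two ultraproducts to ${\cal Q}*W^*(\mathsf s)$ by free products amalgamated over $W^*(a,x,\mathsf s)$ and $W^*(a,x',\mathsf s)$, respectively. In the resulting algebra, $(x_\tau,x'_\tau)$ is again a coupling. Freeness gives $E_{\cal Q}\Pi_x\mathsf s=0$ and $E_{\cal Q}e=E_{\cal N}e$, and likewise for the primed objects. Hence
\[
\omega^2\le|x_\tau-x_\tau'|^2\le|D|^2+2\tau\langle D,b-b'\rangle+2\sigma^2\tau|\Pi_x\mathsf s-\Pi_{x'}\mathsf s|^2+C_*\tau^{3/2}\le(1-\tau)|D|^2+C_*\tau^{3/2}.
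\]
Taking the infimum over $\cal Q$ gives $\omega^2\le C_*\sqrt\tau$, so $\omega=0$. Since all the operators are bounded, $(a,x)$ and $(a,x')$ have the same moments. The limit of each mean is thus independent of the ultrafilter.
\end{proof}

We can now compute the free energy in the dilute phase.

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $J=X-A$, and introduce the Gaussian density of the orbit, as in Huisken's monotonicity formula \cite{Hui}:
\[
e^{N^2\vartheta_N(\sigma)}=\Big(\frac{N^2}{2\pi\sigma^2}\Big)^{n/2}\int_\M e^{-N^2|J|^2/2\sigma^2}\dd{\rm vol}.
\]
At fixed $N$, $\vartheta_N(0^+)=0$. The volume of $\M$ is $\prod_{i<j}|a_i-a_j|^2$ times a factor depending only on $N$. This factor can be read off from the limit $t\to\infty$ of the $d=1$ HCIZ formula. We obtain the exact identity
\[
{\cal I}_t(A,A)=e^{N^2t|A|^2+N^2\vartheta_N(\sigma)}\,\frac{\prod_{j=1}^{N-1}j!}{\prod_{i<j}Nt\,|a_i-a_j|^2}.
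\]
By Stirling's formula and Eq.~\eqref{ws}, the explicit factors produce the first four terms of Eq.~\eqref{main}. It remains to study $\vartheta_N$.

Differentiation gives $\sigma\vartheta_N'=\sigma^{-2}\E|J|^2-n/N^2$. Stationarity of $\E|J|^2$ under Eq.~\eqref{sde} gives $\E|\Pi_XJ|^2=\sigma^2n/N^2-2\sigma^2\E\langle J,h(X)\rangle$. Using the symmetry between $A$ and $X$, we arrive at
\begin{equation}\label{mono}
\sigma\vartheta_N'(\sigma)=\sigma^{-2}\,\E|\Pi_A^\perp J|^2-\E\langle J,h(X)-h(A)\rangle.
\end{equation}
By Lemma~\ref{couple}, the right side is at least $-C\Lambda\sigma^2$ for all $\sigma$. Hence $\vartheta_N\ge-C\eps^2$. Conversely, aligned points carry at least half of the integral for large $N$. On them, by Eq.~\eqref{g3}, the map $X\mapsto\Pi_AJ$ is injective, with a $(1+C\eps^2)$-Lipschitz inverse. Since $|J|\ge|\Pi_AJ|$, the area formula gives $\vartheta_N\le C\eps^2+o(1)$.

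By Theorem~\ref{t2}(b), $\E|J|^2$ converges at every small $\sigma$. By dominated convergence, so does $\vartheta_N(\sigma)-\vartheta_N(\sigma')$ for $0<\sigma'<\sigma$. As $\limsup_N|\vartheta_N(\sigma')|\le C\Lambda\sigma'^2$, letting $\sigma'\to0$ shows that $\vartheta_N(\sigma)$ has a limit $\vartheta(\sigma)$, with $\vartheta(0^+)=0$. This proves the existence of $F_\mu(t)$.

For the $1/t$ term, compare $J$ with the stationary Ornstein--Uhlenbeck process $\dd O=-O\,\dd\tau+\sqrt2\sigma\Pi_A\dd W_\tau$, driven by the same noise. Their difference obeys
\[
\dd(J-O)=\big[-(J-O)+\Pi_X^\perp J-2\sigma^2h(X)\big]\dd\tau+\sqrt2\,\sigma(\Pi_X-\Pi_A)\dd W_\tau.
\]
By Eqs.~\eqref{g1} and \eqref{g3} and Lemma~\ref{couple}, $|J-O|_2\le C\eps\sigma+o(1)$ at time $\ln N$. Write $O=\sigma[\kappa,A]$, with the Gaussian matrix $\kappa$ defined above, and set $\bar X=e^{\sigma\kappa}Ae^{-\sigma\kappa}$. Then $|X-\bar X|_2\le C\eps\sigma+o(1)$. Outside a negligible event, Eq.~\eqref{g3} applies to $X$ and $\bar X$ with $\eta=C\eps$, and gains a further factor $\eps$ on the normal component. Expanding the exponentials, we find
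\begin{gather*}
\Big|\Pi_A^\perp J-\tfrac{\sigma^2}2\Pi_A^\perp[\kappa,[\kappa,A]]\Big|_2\le C\eps^2\sigma+o(1),\\
\big|h(X)-h(A)-\sigma[\kappa,h(A)]\big|_2\le C\Lambda\eps\sigma+o(1).
\end{gather*}

The remaining averages are Gaussian, with $\E|\kappa_{ij}|^2=1/(N|a_i-a_j|^2)$. First, $\E\langle[\kappa,A],[\kappa,h(A)]\rangle=2|h(A)|^2$. Next, the diagonal of Eq.~\eqref{second} has mean $-2h(A)$ and entries of variance at most $4\Lambda/N$. Off the diagonal, the component of $a_i+a_j-2a_l$ orthogonal to $a_j-a_i$ has length $c(a_i,a_j,a_l)\,|a_i-a_l|\,|a_j-a_l|$. Therefore
\[
\E\big|\Pi_A^\perp[\kappa,[\kappa,A]]\big|^2\longrightarrow4\int|h|^2\dd\mu+c^2(\mu).
\]
The triple sum converges because $c$ is at most twice the inverse diameter of the triangle, so that triangles of diameter below $r$ contribute $O(\Lambda^2r^2)$. Inserting these results in Eq.~\eqref{mono} and integrating in $\sigma$ gives
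\begin{equation}\label{twoloop}
\vartheta=\frac1t\Big(\frac{c^2(\mu)}8-\frac12\int|h|^2\dd\mu\Big)+O(\eps^3).
\end{equation}
Melnikov's identity \cite{Mel} states that the sum of $(x-y)\cdot(x-z)/(|x-y|^2|x-z|^2)$ over the three cyclic permutations of distinct points $x,y,z$ equals $c(x,y,z)^2/2$. Hence $\int|h|^2\dd\mu=c^2(\mu)/6$, and Eq.~\eqref{main} follows.
\end{proof}

Eq.~\eqref{twoloop} can be checked by applying it formally to $d=1$. The curvature then vanishes, and $h$ is a principal value integral that satisfies $\int h^2\varrho=\frac{\pi^2}3\int\varrho^3$. One recovers the coefficient in Eq.~\eqref{bbmp}.

\begin{proof}[Proof of Proposition~\ref{p3}]
The law of the $|U_{ij}|$ is unchanged if $U(N)$ is replaced by $SU(N)$, whose Ricci curvature in the Hilbert--Schmidt metric is $N/2$. The Hessian of the exponent has norm at most $4Nt\sum_k\|A_k\|^2$. If this is at most $N/4$, the Bakry--\'Emery criterion \cite{AGZ} gives a Poincar\'e inequality with constant $4/N$. Since $\E U_{ii}=0$ by invariance under diagonal matrices, $\E|U_{ii}|^2=O(1/N)$.

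The planar case is a Mermin--Wagner argument \cite{MW}. Let $\Sigma_{ij}=Nt\,(a_i-a_j)\cdot X_{ji}$, $m_i=\E X_{ii}$ and $p_{ij}=\E|U_{ij}|^2$. If $M=UM_0U^\dagger$ with $M_0$ fixed, integration by parts on the group gives $\E\,\Sigma_{ij}M_{ij}=\E(M_{ii}-M_{jj})$. In particular,
\[
\E|\Sigma_{ij}|^2=Nt\,(a_i-a_j)\cdot(m_i-m_j),\qquad\E\,\Sigma_{ij}U_{ii}\overline{U_{ji}}=p_{ii}-p_{ji}.
\]
With the weights $w_{ij}=1/(|a_i-a_j|^2+r^2)$, the Cauchy--Schwarz inequality yields
\[
\frac1{N^2}\sum_{i,j}w_{ij}(p_{ii}-p_{ji})\le\Big(\frac{2t}{N^2}\sum_{i,j}w_{ij}^2\,m_i\cdot(a_i-a_j)\Big)^{1/2}.
\]
Let $N\to\infty$ at fixed $r$, and let $\varrho$ be the limiting density. Since $\varrho$ is Lipschitz and the $m_i$ are bounded, the right side is $O(\sqrt{\ln(1/r)})$. The left side is $2\pi\ln(1/r)\,N^{-1}\sum_i\varrho(a_i)p_{ii}+O(1)$. Letting $r\to0$ gives $N^{-1}\sum_i\varrho(a_i)p_{ii}\to0$. The claim follows because the limiting measure does not charge $\{\varrho=0\}$.
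\end{proof}

In summary, we have constructed the large $N$ limit of HCIZ integrals for commuting families at strong coupling, for equal spectra of dimension above two and for their images under positive definite linear maps. The first terms of the one-dimensional dilute expansion persist, and the pressure of Matytsin's fluid is replaced by the Menger curvature, with the opposite sign. For well spaced spectra, the individual eigenvectors of the two families lock together. We have not located the transition to this phase, nor shown that the dilute series converges. The existence of the limit at strong coupling also remains open for $d=2$ and for general pairs of spectra. In the latter case Lemma~\ref{couple} no longer applies, and one would need another way to prove alignment along a suitable matching of the two spectra.

\begin{thebibliography}{99}
\bibitem{HC} Harish-Chandra, Amer. J. Math. \textbf{79}, 87 (1957).
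\bibitem{IZ} C. Itzykson and J.-B. Zuber, J. Math. Phys. \textbf{21}, 411 (1980).
\bibitem{Gband} A. Guionnet, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{38}, 341 (2002).
\bibitem{BW} D. Berenstein and S. Wang, JHEP \textbf{08}, 164 (2022); S. Wang, arXiv:2609.24483.
\bibitem{HN} U. M. Heller and H. Neuberger, Nucl. Phys. B \textbf{207}, 399 (1982).
\bibitem{Mat} A. Matytsin, Nucl. Phys. B \textbf{411}, 805 (1994).
\bibitem{GZ} A. Guionnet and O. Zeitouni, J. Funct. Anal. \textbf{188}, 461 (2002).
\bibitem{MM} A. Maillard and J.-C. Mourrat, arXiv:2609.07771.
\bibitem{BBMP} J. Bun, J.-P. Bouchaud, S. N. Majumdar, and M. Potters, Phys. Rev. Lett. \textbf{113}, 070201 (2014), arXiv:1403.7763.
\bibitem{CGM} B. Collins, A. Guionnet, and E. Maurel-Segala, Adv. Math. \textbf{222}, 172 (2009); A. Guionnet and J. Novak, J. Funct. Anal. \textbf{268}, 2851 (2015).
\bibitem{lowrank} L.-P. V. G. Bohnacker and R. R. M\"uller, arXiv:2608.03273; P. Bousseyroux and M. Potters, arXiv:2609.20685.
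\bibitem{GMS} A. Guionnet and E. Maurel-Segala, \emph{Matrix models at low temperature}, arXiv:2210.05239.
\bibitem{Wente} H. C. Wente, J. Math. Anal. Appl. \textbf{26}, 318 (1969).
\bibitem{BvH} A. S. Bandeira and R. van Handel, Ann. Probab. \textbf{44}, 2479 (2016).
\bibitem{sync} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, and N. Srivastava, arXiv:1706.08561; C. Garban and T. Spencer, arXiv:2109.01617.
\bibitem{Patil} R. A. Patil, M. P\"utz, S. Trebst, G.-Y. Zhu, and A. W. W. Ludwig, \emph{Higher Nishimori criticality and exact results at the learning transition of deformed toric codes}, preprint (2026).
\bibitem{IHV} G. Pisier, Lecture Notes in Math. \textbf{1206}, 167 (1986); P. Ivanisvili, R. van Handel, and A. Volberg, Ann. of Math. \textbf{192}, 665 (2020).
\bibitem{Thal} A. Thalmaier, Stochastics Stochastics Rep. \textbf{61}, 297 (1997).
\bibitem{DGW} H. Djellout, A. Guillin, and L. Wu, Ann. Probab. \textbf{32}, 2702 (2004).
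\bibitem{Tal} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes} (Springer, 2014).
\bibitem{BV} P. Biane and D. Voiculescu, Geom. Funct. Anal. \textbf{11}, 1125 (2001).
\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{Hui} G. Huisken, J. Differential Geom. \textbf{31}, 285 (1990).
\bibitem{Mel} M. S. Melnikov, Sb. Math. \textbf{186}, 827 (1995).
\bibitem{MW} N. D. Mermin and H. Wagner, Phys. Rev. Lett. \textbf{17}, 1133 (1966).
\end{thebibliography}

\end{document}
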